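# THE PRICE OF PROTECTING A FOLLOWER: MINIMAX RATES FOR POLICY RECOMMENDATION WITH FORESIGHT AND MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation pulls a boundedly rational follower away from the behavior she would choose alone. It also distorts the data from which that behavior must be learned. We determine how much of the resulting loss a regulator cannot prevent. The setting is an episodic leader–follower game with horizon $H$, an arbitrary leader, a follower with discount factor $\gamma\in[0,1]$, and unknown rewards and transitions from an arbitrary class of $N$ models. Let $\kappa\in(0,1)$ be the weight of the recommendation in the follower's response. Up to logarithms, and in the worst case over her rationality, the minimax normalized welfare loss over $T$ episodes is

$$T^{\frac{k}{1+k}}(\log N)^{\frac1{1+k}}.$$

Here $k=\min\{1,\kappa(1+\gamma+\dots+\gamma^{H-1})\}$ for Markov recommendations, and $k=\kappa$ for recommendations that remember the current episode. Thus foresight multiplies influence by the effective horizon, until the bandit rate $\sqrt T$ is reached. Memory removes this effect, although the harmless recommendation is itself Markov. The upper bounds need no linearity, coverage, or eluder dimension, and do not depend on the number of states.

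## 1 INTRODUCTION

In a leader–follower game (LFG) with policy recommendation, a leader commits to her own policy and also recommends one to a follower. The follower pays a Kullback–Leibler (KL) cost for departing from the recommendation, so her executed response (ER) differs from her quantal response (QR). Anonymous (2026) introduced this model and asked for a constraint on recommendations that protects the follower, retains the quantal Stackelberg equilibrium (QSE), and needs no disclosure of her rewards. Their constraint sets the recommendation equal to an estimated QR. For a myopic follower with linear rewards, it gives a cumulative criterion loss that is polylogarithmic in $T$, multiplied by at least $e^{2\eta}$, where $\eta$ is her rationality. They leave farsighted followers open.

The factor $e^{2\eta}$ hides the main difficulty. An action that is seldom recommended is seldom taken, so a wrong recommendation can confirm itself. Foresight makes this worse. A follower may avoid a good action because of the poor advice that awaits her afterwards, and the regulator then never sees her reject that advice.

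This raises two questions. *What is the least loss that any constraint can guarantee? How does it depend on the follower's foresight?* We answer both for arbitrary finite model classes.

**Challenges and contributions.** Write $\Gamma=1+\gamma+\dots+\gamma^{H-1}$.

1. **From prediction to preservation.** Predicting the ER well does not by itself protect the follower. We prove that it does when the recommendation has a probability floor $\zeta$ (Theorem 3.1). Only one-sided prediction errors are amplified. The factor is $\zeta^{-\kappa\Gamma}$ for a floor on actions when $\kappa\Gamma\le1$, and $\zeta^{-\kappa}$ for a floor on paths.
2. **Optimal constraints against every leader.** We require the recommendation to be a floored forecast of the behavior that it induces. This rule, replaced by random trials for Markov recommendations when $\kappa\Gamma>1$, attains the rates in the abstract (Theorem 6.2). The forecast rule also keeps the best attainable leader return within $O(\sqrt{T\log N})$ of the QSE benchmark.
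3. **Matching lower bounds.** No rule improves the exponents (Theorem 6.4). Every exponent in $(0,1/2]$ occurs, and memory strictly helps whenever $\Gamma>1$.

### 1.1 Related work

**Learning and follower protection.** The closest work is Anonymous (2026), from which we take the response model, the criterion gap, and the preservation violation. Their Proposition G.4 shows that agreement between recommendation and response gives no protection near the boundary of the simplex. Theorem 3.1 quantifies this obstruction in dynamic games. Their bound remains smaller than ours for a fixed linear myopic model as $T\to\infty$.

Chen et al. (2023) learn the QSE without recommendations, and we use their model of a farsighted follower. Zhang (2026) obtains minimax leader regret for myopic followers, with polynomial dependence on rationality. Grünter et al. (2026) bound a curator's influence on myopic users. In their model uniform exposure is neutral, whereas here the neutral recommendation has to be learned.

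**Self-fulfilling forecasts.** Fixed points have been used to obtain correct public forecasts since Grunberg & Modigliani (1954), and they underlie defensive forecasting (Vovk et al., 2005). Perdomo (2025) and Farina & Perdomo (2026) obtain calibrated or stable predictions under general feedback. Those guarantees concern the influenced behavior. Ours concern its distance from uninfluenced behavior, which is never observed directly.

**Interactive learning.** We use the standard log-loss bound for Bayesian mixtures (Cesa-Bianchi & Lugosi, 2006), uniform mixing (Auer et al., 2002), and the reduction of decision making to online estimation (Foster et al., 2021). Our lower bound uses many independent contexts, as in contextual bandits (Agarwal et al., 2012). Lattimore (2022) exhibits a continuum of regret exponents above $1/2$ in partial monitoring.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

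We write $\mathcal H$ for entropy, $\mathrm{TV}$ for total variation, and $\mathrm{Hel}^2(p,q)=\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{\mathrm{KL},2\mathrm{TV}\}$.

### 2.1 Games and recommendations

The state space and both action sets are finite, and the follower has $B\ge2$ actions. A *model* $M$ specifies an initial distribution, transitions $P_h(s'\mid s,a,b)$, and follower rewards $r_h(s,a,b)\in[0,1]$ for $h\in[H]$. The leader also has rewards in $[0,1]$, and commits to a Markov policy $\pi$. A *trajectory* is $z=(s_1,b_1,\dots,s_H,b_H)$.

A recommendation $y$ assigns a full-support distribution $y_h(\cdot\mid w)$ to each *node* $w$ at step $h$. For a *Markov* recommendation the node is $w_h=s_h$. For a recommendation *with memory* it is $w_h=(s_1,b_1,\dots,s_h)$. Both kinds are announced before the episode.

Given $M$ and $\pi$, let $r_h^\pi(w,b)$ be the follower's mean reward, and let $Pf(w,b)$ be the mean of $f$ at the next node. We omit the arguments $w$ and $b$ when they are clear.

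### 2.2 Quantal response and executed response

Fix $\eta,\tau>0$ and $\gamma\in[0,1]$. Set $V^y_{H+1}=0$ and

$$V_h^y=\max_q\Big\{\langle q,\,r_h^\pi+\gamma PV^y_{h+1}\rangle+\eta^{-1}\mathcal H(q)-\tau\,\mathrm{KL}(q\|y_h)\Big\}.\tag{1}$$

The ER $\nu_h$ is the maximizer, and $\mathbb P_M^{\pi,y}$ is the resulting trajectory law. Deleting the last term of (1) defines the value $V_h^0$ and the QR $\mu_h$. The case $\gamma=0$ is the follower of Anonymous (2026). Put

$$\rho=\eta\tau,\qquad \kappa=\frac{\rho}{1+\rho},\qquad \sigma=1-\kappa,\qquad \Gamma_h=\sum_{j=0}^{H-h}\gamma^j,\qquad\Gamma=\Gamma_1 .$$

**Lemma 2.1 (Value deficit).** *The deficit $D_h:=\eta\sigma(V_h^0-V_h^y)$ satisfies*

$$D_h=\min_q\big\{\sigma\mathrm{KL}(q\|\mu_h)+\kappa\mathrm{KL}(q\|y_h)+\gamma\langle q,PD_{h+1}\rangle\big\},\tag{2}$$

*and the minimizer is*

$$\nu_h=\mu_h^{\sigma}\,y_h^{\kappa}\,e^{D_h-\gamma PD_{h+1}}.\tag{3}$$

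*In particular $D_h\ge\sigma\mathrm{KL}(\nu_h\|\mu_h)+\kappa\mathrm{KL}(\nu_h\|y_h)\ge0$. If all entries of $y$ are at least $\zeta$, then $D_h\le\kappa\Gamma_h\log(1/\zeta)$.*

In our examples we prescribe the QR directly. Any Markov policy $\mu$ with entries at least $e^{-\eta}$ is the QR for the rewards

$$r_h(s,a,b)=1+\eta^{-1}\log\mu_h(b\mid s)\in[0,1].\tag{4}$$

This holds for all transitions and all $\gamma$, because $V_h^0$ is then constant across states.

## 3 FROM PREDICTION TO PRESERVATION

Let $\epsilon=\sigma/H$. The *dissent set* at a node consists of the actions that the follower takes noticeably more often than recommended:

$$S_h=\{b:\ \nu_h(b)>e^{\epsilon}y_h(b)\}.$$

**Theorem 3.1 (Dissent controls the deficit).** *Fix $M,\pi,y$, and assume one of the following.*

- *Action floor: $\kappa\Gamma\le1$ and all entries of $y$ are at least $\zeta$. Set $A=\zeta^{-\kappa\Gamma}$.*
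- *Path floor: $\prod_h y_h(b_h\mid w_h)\ge\zeta$ on every trajectory. Set $A=\zeta^{-\kappa}$.*

*Then at every node, with the expectation taken under the ER started there,*

$$D_h\le\mathbb E\sum_{j=h}^H\Big[3\rho\,\mathrm{KL}(\nu_j\|y_j)+e^{\kappa\Gamma}A\,\nu_j(S_j)\Big].\tag{5}$$

The right side involves only the recommendation and the executed behavior. It is essential that $A$ multiplies only the dissent term. A floor makes the KL term of order $\zeta$ even when the forecast is perfect, but it creates no dissent.

**Proposition 3.2 (Behavioral deviation).** *At every node, $\mathrm{TV}(\nu_h,\mu_h)\le\rho\,\mathrm{TV}(\nu_h,y_h)+D_h/\sigma$.*

## 4 ONLINE PROTOCOL AND OBJECTIVES

The regulator knows $\eta,\tau,\gamma$ and a class $\mathcal M$ of at most $N$ models, $N\ge2$, that contains the true model $M^*$. In episode $t$:

1. The leader announces $\pi^t$. She may know $M^*$ and use the entire past.
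2. The regulator's *rule* prescribes $y^t$. It uses $\pi^t$, past commitments, recommendations and trajectories, and fresh randomness.
3. A trajectory $z^t\sim\mathbb P_{M^*}^{\pi^t,y^t}$ is observed. The regulator sees no rewards.

Let $\mathbb E^t$ be expectation over $z^t$ given everything before it. The *criterion gap*, *welfare gap*, and *cumulative preservation violation* are

$$\mathrm{CG}(T)=\eta^{-1}\sum_{t,h}\mathbb E^t\,\mathrm{KL}(\nu^t_h\|\mu^t_h),\qquad \mathrm{WG}(T)=\mathrm{CG}(T)+\tau\sum_{t,h}\mathbb E^t\,\mathrm{KL}(\nu_h^t\|y_h^t),$$

$$\mathrm{CPV}(T)=\sum_{t,h}\mathbb E^t\,\mathrm{TV}(\nu_h^t,\mu_h^t).$$

CG is the cost of changed behavior. WG adds the cost of resisting the recommendation, so it measures loss in the follower's own objective (1). For $\gamma=1$, an episode contributes exactly $\mathbb E^t[V_1^0-V_1^{y^t}]$ to WG, which is what she would pay to switch the recommendation off. We study the normalized losses $\eta\mathrm{WG}$ and $\eta\mathrm{CG}$.

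*Remark 4.1 (Recommending the estimated QR can fail).* Take $H=1$, one state, actions $\{0,1\}$, $T\ge2$, and $\eta\ge\kappa^{-1}\log(4T)$. One model has $\mu(1)=m:=(4T)^{-1/\kappa}$, and the true model has $\mu(1)=1/2$. Suppose the rule recommends the QR of the maximum likelihood model. The first action is $0$ with probability at least $1/2$. As long as only zeros have been seen, the first model is selected, and (3) gives $\nu(1)\le(m/(1-m))^\kappa\le1/(2T)$. With probability at least $1/4$, action $1$ never occurs. Pinsker's inequality gives $\mathbb E[\eta\mathrm{CG}(T)]\ge(T-1)/32$.

## 5 LEARNING UNDER A FLOORED FORECAST CONSTRAINT

### 5.1 The constraint

Define the posterior and its predictive law by

$$q_t(M)\propto\prod_{i<t}\mathbb P_M^{\pi^i,y^i}(z^i),\qquad \bar{\mathbb P}_t^{\,y}=\sum_Mq_t(M)\,\mathbb P_M^{\pi^t,y}.\tag{6}$$

A *forecast* $p$ assigns an action distribution to each node. Its *floored version* $y=Y(p)$ is $y_h=(1-\lambda_h)p_h+\lambda_h/B$, where

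$$\lambda_h=B\zeta\quad\text{(Markov)},\qquad \lambda_h=\min\Big\{\frac\epsilon4,\ \frac{\beta}{\prod_{j<h}p_j(b_j\mid w_j)}\Big\}\quad\text{(memory)}.\tag{7}$$

Here $0<\zeta\le\epsilon/(4B)$, $0<\beta\le1$, and $\beta/0=\infty$. With memory, the floor rises once the follower has taken an unexpected path.

**Algorithm 1: Preservation by Floored Forecasts (PFF).** In each episode $t$:

1. Receive $\pi^t$ and form (6).
2. Find a forecast $p^t$ such that, at every node of positive predictive probability,
$$p_h^t(b\mid w)=\bar{\mathbb P}_t^{\,Y(p^t)}(b_h=b\mid w_h=w).\tag{8}$$
3. Require $y^t=Y(p^t)$, and observe $z^t$.

**Lemma 5.1 (Feasibility and prediction).** *Equation (8) always has a solution. For any choice of solutions, even one made by the leader,*

$$\mathbb E\sum_{t,h}\mathbb E^t\,\mathrm{KL}(\nu_h^t\|p_h^t)\le H\log N.$$

### 5.2 Random trials

For Markov recommendations with $\kappa\Gamma>1$ we use a second rule. After $\pi^t$ is announced, the episode is declared a *trial* with probability $\beta$, and the recommendation is then uniform. The posterior $q_t$ uses trials only.

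Let $\mathbb P^t_M$ be the trajectory law under $\pi^t$ and the uniform recommendation. Let $\hat M_t\in\mathcal M$ minimize $\mathrm{Hel}(\mathbb P_M^t,\sum_{M'}q_t(M')\mathbb P_{M'}^t)$, and let $\hat\mu$ be its QR to $\pi^t$. Outside trials, the rule recommends $(1-1/T)\hat\mu+1/(BT)$.

## 6 THEORETICAL RESULTS

### 6.1 The minimax rate

For a model class, take the infimum over rules of the supremum of $\mathbb E[\eta\mathrm{WG}(T)]$ over $M^*$ and leaders. Let $\mathfrak L(T,N)$ be the supremum of this quantity over all classes of at most $N$ models with horizon $H$ and at most $B$ follower actions.

**Theorem 6.1 (The price of protection).** *Fix $H\ge1$, $B\ge2$, $\kappa\in(0,1)$ and $\gamma\in[0,1]$. Let $k=\min\{1,\kappa\Gamma\}$ for Markov recommendations and $k=\kappa$ for recommendations with memory. There are positive constants $c,C,T_0$, depending only on the fixed parameters, such that*

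$$\frac{c}{\log T}\ \le\ \frac{\mathfrak L(T,N)}{T^{k/(1+k)}(\log N)^{1/(1+k)}}\ \le\ C\sqrt{\log T}$$

*whenever $T\ge T_0$, $2\log T\le\log N\le T$, and $\eta\ge\sigma^{-1}\log T$. The upper bound holds for every $\eta$. When $k=\kappa$, both bounds also hold with CG in place of WG.*

Fixing $\kappa$ means that $\tau=\rho/\eta$. Equivalently, one may fix $\eta$ and $\tau$ and let rewards range over an interval of length of order $\log T$. In particular, no bound for general classes is polynomial in $\eta$, $\log N$ and $\log T$.

| Setting | Exponent of $T$ for WG | Exponent of $T$ for CG |
|---|---|---|
| Myopic follower | $\kappa/(1+\kappa)$ | $\kappa/(1+\kappa)$ |
| Any $\gamma$, with memory | $\kappa/(1+\kappa)$ | $\kappa/(1+\kappa)$ |
| Markov, $\kappa\Gamma\le1$ | $\kappa\Gamma/(1+\kappa\Gamma)$ | in $[\kappa\Gamma/(\sigma+2\kappa\Gamma),\ \kappa\Gamma/(1+\kappa\Gamma)]$ |
| Markov, $\kappa\Gamma\ge1$ | $1/2$ | in $[1/(3-\kappa),\ 1/2]$ |

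### 6.2 Protection guarantees

**Theorem 6.2 (Upper bounds).** *For every model class, every $\eta$, and every leader, the following hold.*

*(a) If $\kappa\Gamma\le1$, Markov PFF satisfies*
$$\mathbb E[\eta\mathrm{WG}(T)]\le\Phi:=6\sigma^{-2}H^2B\zeta T+71\sigma^{-3}H^4\zeta^{-\kappa\Gamma}\log N.$$

*(b) PFF with memory satisfies*
$$\mathbb E[\eta\mathrm{WG}(T)]\le\Phi:=12\sigma^{-2}HB^H\beta T+43\sigma^{-3}H^4(4eBH/\sigma)^{\kappa H}\beta^{-\kappa}\log N.$$

*In both cases, $\mathbb E\,\mathrm{CPV}(T)\le\rho H\sqrt{T\log N/2}+2\Phi$.*

*(c) If $\gamma>0$ and $T\ge2$, random trials with $\beta=\min\{1,\sqrt{\log N\log T/T}\}$ satisfy $\mathbb E[\eta\mathrm{WG}(T)]\le C\sqrt{T\log N\log T}$, where $C$ depends only on $H,B,\kappa,\gamma$.*

For $\log N\le T$, the upper bound of Theorem 6.1 follows from (c) and from the choices

$$\zeta=\frac{\epsilon}{4B}\Big(\frac{\log N}{T}\Big)^{1/(1+\kappa\Gamma)}\ \text{ in (a)},\qquad \beta=\Big(\frac{\log N}T\Big)^{1/(1+\kappa)}\ \text{ in (b)}.\tag{9}$$

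In (a), all constants are polynomial in $H$, $B$ and $1/\sigma$.

Let $J(\pi,y)$ be the leader's return, let $J^0(\pi)$ be her return against the QR, and let $J^*=\max_\pi J^0(\pi)$ be the QSE value.

**Corollary 6.3 (The QSE benchmark).** *In case (a) or (b), with $\log N\le T$ and the tuning (9), every leader satisfies*

$$\mathbb E\sum_t|J(\pi^t,y^t)-J^0(\pi^t)|\le H\,\mathbb E\,\mathrm{CPV}(T)=O(\sqrt{T\log N}).$$

*Suppose also that a learning algorithm achieves $\sum_t(J^*-J^0(\pi^t))\le R$ with probability at least $1-\delta$ in the game without recommendations. Under PFF, the same algorithm achieves this inequality with probability at least $1-(\Phi+\log2)/\log(1/\delta)$.*

Thus no leader earns more than $TJ^*+O(\sqrt{T\log N})$ in expectation, and a QSE commitment earns at least $TJ^*-O(\sqrt{T\log N})$. If $R=\widetilde O(\sqrt{T\log(1/\delta)}+\log(1/\delta))$, taking $\log(1/\delta)=(\Phi+1)\log T$ keeps $R$ sublinear with failure probability at most $1/\log T$.

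### 6.3 Losses that no constraint can prevent

**Theorem 6.4 (Lower bounds).** *Let $T,N,\eta$ be as in Theorem 6.1. In each case below there is a class of at most $N$ models, with two follower actions and one leader action, on which every rule has worst-case expected normalized loss at least $c\,T^\alpha(\log N/\log T)^{1-\alpha}$.*

1. *For CG, with memory allowed: $\alpha=\kappa/(1+\kappa)$.*
2. *For WG, with Markov recommendations: $\alpha=k/(1+k)$, where $k=\min\{1,\kappa\Gamma\}$.*
3. *For CG, with Markov recommendations: $\alpha=k/(\sigma+2k)$, with the same $k$.*

Since $\mathrm{CG}\le\mathrm{WG}$, cases 1 and 2 complete Theorem 6.1. The exponent in case 3 exceeds $\kappa/(1+\kappa)$ whenever $\Gamma>1$. Hence memory strictly improves the criterion gap as well.

The constants in Theorem 6.2(b) and (c) cannot be made polynomial in $H$.

**Proposition 6.5 (Long horizons).** *Let $\gamma=1$ and $\eta\ge H+1$. There is a class of $2^H+1$ models with $B=2$ and known transitions on which every rule, with memory allowed, has worst-case $\mathbb E[\eta\mathrm{CG}(T)]\ge T/16$ for all $T\le2^{\kappa H}/32$.*

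## 7 CONCLUSION

A follower can be protected against any leader in any finite model class. The price is set by how long a wrong recommendation can suppress the evidence against it. A floor $\zeta$ costs $\zeta T$ and lets an error survive for about $\zeta^{-k}$ episodes, and the minimax rate balances these two terms.

Three questions remain open. For Markov recommendations with $\Gamma>1$, we determine the exponent of WG but only bracket that of CG. We give no efficient method for solving (8). Finally, the transfer in Corollary 6.3 gives a learning leader sublinear regret, but not the optimal rate.

## REFERENCES

A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

Anonymous. Leader-follower games with policy recommendation: Reinforcement learning under a preservation constraint. Submitted to ICLR 2027, 2026.

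P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

E. Grunberg and F. Modigliani. The predictability of social events. *Journal of Political Economy*, 1954.

P. Grünter, E. Elokda, K. H. Johansson, and A. Fontan. Preserving user agency in preference-driven curation. arXiv:2612.07531, 2026.

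T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

J. C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

Y. Yang and A. Barron. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 1998.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

## A PROOFS OF THE STRUCTURAL RESULTS

**Proof of Lemma 2.1.** For every $q$,

$$\langle q,r_h^\pi+\gamma PV^0_{h+1}\rangle+\eta^{-1}\mathcal H(q)=V_h^0-\eta^{-1}\mathrm{KL}(q\|\mu_h).$$

Substituting in (1) and using $\eta\sigma\tau=\kappa$ gives (2). Since $\sigma+\kappa=1$, the Gibbs variational formula gives (3). Nonnegativity follows by backward induction. Taking $q=\mu_h$ in (2) gives $D_h\le\kappa\log(1/\zeta)+\gamma\max D_{h+1}$, which proves the last claim. □

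**Proof of Theorem 3.1.** Write $k_h=\kappa\Gamma_h$ and $k_{H+1}=0$, so that $k_h=\kappa+\gamma k_{h+1}$. At a node, let $x=\nu_h/y_h$, and let $O$ be the complement of $S_h$. We use the norm $\|f\|=(\sum_b|f(b)|^{1/\sigma})^\sigma\le\sum_b|f(b)|$. Solving (3) for $\mu_h$ and summing over actions gives

$$e^{D_h}=\big\|\nu_hy_h^{-\kappa}e^{\gamma PD_{h+1}}\big\|,\qquad\text{where }(\nu_hy_h^{-\kappa})^{1/\sigma}=\nu_hx^\rho .\tag{10}$$

Define the deficit with dissent removed by $\bar D_{H+1}=0$ and

$$e^{\bar D_h}=\max\big\{1,\ \|\mathbf 1_O\,\nu_hy_h^{-\kappa}e^{\gamma P\bar D_{h+1}}\|\big\}.$$

Backward induction gives $0\le\bar D_h\le D_h$. Since $x\le e^\epsilon$ on $O$, it also gives $\bar D_h\le\epsilon k_h$.

*Step 1: the part without dissent.* For $0<x\le e^\epsilon$,

$$x^{1+\rho}-1-(1+\rho)(x-1)\le(1+\rho)\rho\, e^{\rho\epsilon}\,(x\log x-x+1).$$

Indeed, both sides vanish to first order at $x=1$, and their second derivatives are ordered. Multiply by $y_h$ and sum over $O$. Because $\nu_h(O)\le y_h(O)\le1$ and $x\log x-x+1\ge0$, we get

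$$\sum_O\nu_hx^\rho-1\le(1+\rho)\rho\, e^{\rho\epsilon}\,\mathrm{KL}(\nu_h\|y_h).$$

Let $U_h=e^{\bar D_h/\sigma}-1$. Jensen's inequality gives $e^{\gamma P\bar D_{h+1}/\sigma}-1\le PU_{h+1}$, so

$$U_h\le e^{\rho\epsilon}\big[(1+\rho)\rho\,\mathrm{KL}(\nu_h\|y_h)+\langle\nu_h,PU_{h+1}\rangle\big].$$

Now $e^{\rho\epsilon H}=e^\kappa\le3$ and $\sigma(1+\rho)=1$. Unrolling yields

$$\bar D_h\le\sigma U_h\le3\rho\,\mathbb E\sum_{j\ge h}\mathrm{KL}(\nu_j\|y_j).$$

Let $\Delta_h=D_h-\bar D_h$ and $v_h=e^{\Delta_h}-1$, so that $\Delta_h\le v_h\le e^{D_h}-e^{\bar D_h}$. It remains to show that

$$v_h\le e^{k_1}A\,\mathbb E\sum_{j\ge h}\nu_j(S_j).\tag{11}$$

Put $f=\gamma P\bar D_{h+1}$, $g=\gamma P\Delta_{h+1}\ge0$, and $c_1=e^{k_1/H}$. The bound $\bar D_{h+1}\le\epsilon k_{h+1}$ gives $e^f\le c_1$ everywhere, and $x^\rho e^{f/\sigma}\le e^{\epsilon k_h/\sigma}\le c_1$ on $O$.

*Step 2: a path floor.* Insert $e^{f+g}=\mathbf 1_Oe^f+e^f(\mathbf 1_{S_h}+e^g-1)$ in (10). The triangle inequality and $e^g-1\le Pv_{h+1}$ give

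$$v_h\le c_1\sum_b\nu_hy_h^{-\kappa}\,(\mathbf 1_{S_h}+Pv_{h+1}).$$

Unrolling, we obtain

$$v_h\le c_1^H\,\mathbb E\sum_{j\ge h}\mathbf 1\{b_j\in S_j\}\prod_{i=h}^jy_i(b_i\mid w_i)^{-\kappa}.$$

Each product is at most $\zeta^{-\kappa}$, which proves (11).

*Step 3: an action floor.* Split the norm in (10) into its parts on $S_h$ and on $O$. By the last claim of Lemma 2.1, the part on $S_h$ is at most $\zeta^{-\kappa-\gamma k_{h+1}}\nu_h(S_h)=\zeta^{-k_h}\nu_h(S_h)$. The part on $O$ is at most

$$\Big(e^{\bar D_h/\sigma}+c_1\langle\nu_h,e^{g/\sigma}-1\rangle\Big)^\sigma\le e^{\bar D_h}+\sigma c_1\langle\nu_h,e^{g/\sigma}-1\rangle,$$

by concavity and $\bar D_h\ge0$.

Let $\chi=\max\{1,\gamma/\sigma\}$. We have $0\le\Delta_{h+1}\le k_{h+1}\log(1/\zeta)$. Jensen's inequality and the mean value theorem for $t\mapsto t^\chi$ give

$$e^{g/\sigma}-1\le P(e^{\chi\Delta_{h+1}}-1)\le\chi\,\zeta^{-(\chi-1)k_{h+1}}Pv_{h+1}.$$

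Next, $\sigma\chi\le1$ and $\chi k_{h+1}\le k_h$. The second inequality is clear if $\chi=1$. Otherwise it reads $k_h-\kappa\le\sigma k_h$, which is equivalent to $k_h\le1$ and so follows from $\kappa\Gamma\le1$. Combining these bounds,

$$\zeta^{k_h}v_h\le\nu_h(S_h)+c_1\big\langle\nu_h,P(\zeta^{k_{h+1}}v_{h+1})\big\rangle.$$

Unrolling and using $k_h\le k_1$ proves (11). □

**Proof of Proposition 3.2.** By (3) and $D_{h+1}\ge0$, we have $\log(\nu_h/\mu_h)\le\rho\log(y_h/\nu_h)+D_h/\sigma$. Use $1-1/t\le\log t\le t-1$ to get

$$(\nu_h-\mu_h)_+\le\nu_h\Big(\log\frac{\nu_h}{\mu_h}\Big)_+\le\rho\,(y_h-\nu_h)_++\nu_hD_h/\sigma.$$

Sum over actions. □

## B PROOFS OF THE PROTECTION GUARANTEES

**Proof of Lemma 5.1.** The map $Y$ is continuous and its values have full support. Every ER therefore has full support, so the set of nodes with positive predictive probability does not depend on $p$. On those nodes the right side of (8) is continuous in $p$. Define it to be uniform elsewhere. Brouwer's theorem on the product of simplices gives a solution.

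By (6), the predictive probabilities telescope:

$$\prod_t\bar{\mathbb P}_t^{\,y^t}(z^t)=|\mathcal M|^{-1}\sum_M\prod_t\mathbb P_M^{\pi^t,y^t}(z^t)\ge N^{-1}\prod_t\mathbb P_{M^*}^{\pi^t,y^t}(z^t).$$

Taking logarithms and expectations gives

$$\mathbb E\sum_t\mathrm{KL}\big(\mathbb P_{M^*}^{\pi^t,y^t}\,\big\|\,\bar{\mathbb P}_t^{\,y^t}\big)\le\log N.\tag{12}$$

Project onto $(w_h,b_h)$, and apply the chain rule and (8). This shows that $\mathbb E^t\mathrm{KL}(\nu_h^t\|p_h^t)$ is at most the $t$-th divergence in (12). Sum over $h$. □

**Proof of Theorem 6.2(a) and (b).** Fix an episode, and put $K=\sum_h\mathbb E^t\mathrm{KL}(\nu_h\|p_h)$ and $\Lambda=\sum_h\mathbb E^t\lambda_h$. Since $\lambda_h\le\epsilon/4\le1/4$, we have $y_h\ge e^{-2\lambda_h}p_h\ge e^{-\epsilon/2}p_h$. Hence

$$\mathrm{KL}(\nu_h\|y_h)\le\mathrm{KL}(\nu_h\|p_h)+2\lambda_h .$$

On $S_h$ we have $p_h\le e^{-\epsilon/2}\nu_h$. Therefore

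$$\mathrm{KL}(\nu_h\|p_h)\ge\mathrm{Hel}^2(\nu_h,p_h)\ge(1-e^{-\epsilon/4})^2\nu_h(S_h)\ge\epsilon^2\nu_h(S_h)/25 .$$

Under either floor, Theorem 3.1 now gives

$$\sigma^{-1}\sum_h\mathbb E^tD_h\le\sigma^{-1}H\big[3\rho(K+2\Lambda)+25e^{\kappa\Gamma}A\epsilon^{-2}K\big].\tag{13}$$

By Lemma 2.1, the left side bounds the episode's contribution to $\eta\mathrm{WG}$. By Lemma 5.1, the expected sum of $K$ over episodes is at most $H\log N$. Also $\rho\le1/\sigma$.

For (a), substitute $\Lambda=HB\zeta$, $A=\zeta^{-\kappa\Gamma}$ and $25e^{\kappa\Gamma}\le68$.

For (b), we first establish a path floor. Along any trajectory, $\sum_h\lambda_h\le1/4$, so $\prod_h(1-\lambda_h)\ge3/4$. If $\prod_hp_h\ge\beta$, then $\prod_hy_h\ge3\beta/4$. Otherwise let $j$ be the first index with $\prod_{i\le j}p_i<\beta$, and put $m=\prod_{i<j}p_i\ge\beta$. Then

$$\prod_{i<j}y_i\ge\frac{3m}4,\qquad y_j\ge\frac{\epsilon}{4B}\cdot\frac\beta m,\qquad y_i\ge\frac\epsilon{4B}\quad(i>j).$$

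In both cases $\prod_hy_h\ge\frac34\beta(\epsilon/4B)^H$. So we may take $A\le\frac43\beta^{-\kappa}(4BH/\sigma)^{\kappa H}$.

To bound $\Lambda$, let $\mathbb Q$ be the trajectory law with the true transitions and follower policy $p$. Under $\mathbb Q$, each factor $1/p_j(b_j\mid w_j)$ has conditional mean at most $B$. Hence $X=\sum_h\lambda_h\in[0,1]$ satisfies $\mathbb E_{\mathbb Q}X\le\beta\sum_hB^{h-1}\le\beta B^H$. The divergence of the true law from $\mathbb Q$ equals $K$. The variational formula for KL and the bound $e^X\le1+2X$ give

$$\Lambda\le K+\log\mathbb E_{\mathbb Q}e^X\le K+2\beta B^H.$$

Substituting in (13) proves (b).

In both cases we have shown that the expected sum of the right side of (13) is at most $\Phi$. For CPV, combine Proposition 3.2 with $\mathrm{TV}(\nu_h,y_h)\le\mathrm{TV}(\nu_h,p_h)+\lambda_h$. By Pinsker, Cauchy–Schwarz and Lemma 5.1, the terms $\rho\,\mathrm{TV}(\nu_h,p_h)$ contribute at most $\rho H\sqrt{T\log N/2}$. In each episode, both $\rho\Lambda$ and $\sigma^{-1}\sum_h\mathbb E^tD_h$ are at most the right side of (13). Together they contribute at most $2\Phi$. □

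**Proof of Theorem 6.2(c).** Here $C$ depends only on $H,B,\kappa,\gamma$ and may change between lines. Let $e_t=\mathrm{Hel}^2(\mathbb P^t_{M^*},\mathbb P^t_{\hat M_t})$. By the choice of $\hat M_t$ and the triangle inequality, $e_t$ is at most four times the KL divergence of $\mathbb P^t_{M^*}$ from the mixture. The trial coin is independent of that divergence. Applying the argument for (12) to the trials gives

$$\beta\,\mathbb E\sum_te_t\le4\log N.\tag{14}$$

*Step 1: trial laws determine the QR stably.* In this step $\nu$ and $D$ refer to the uniform recommendation, hats refer to $\hat M_t$, and expectations are under $\mathbb P^t_{M^*}$. Lemma 2.1 gives $0\le D_h,\hat D_h\le H\log B$. The vector $\omega=\sqrt{\nu_h}\,e^{\gamma PD_{h+1}/2}$ thus has entries in $[0,B^H]$ and satisfies $\|\omega\|_2\ge1$. By (3),

$$\sqrt{\mu_h}=\omega^{1/\sigma}/\|\omega^{1/\sigma}\|_2,\qquad D_h=\kappa\log B+2\sigma\log\|\omega^{1/\sigma}\|_2 .$$

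Both are Lipschitz functions of $\omega$ on this set, since $1/\sigma\ge1$ and the norm is bounded away from zero. Hence

$$\mathrm{Hel}^2(\mu_h,\hat\mu_h)+(D_h-\hat D_h)^2\le C\,\mathrm{Hel}^2(\nu_h,\hat\nu_h)+C\big\langle\nu_h,(PD_{h+1}-\hat P\hat D_{h+1})^2\big\rangle .$$

The last term vanishes for $h=H$. For $h<H$, regarding $P$ and $\hat P$ as next-state laws,

$$(PD_{h+1}-\hat P\hat D_{h+1})^2\le2P(D_{h+1}-\hat D_{h+1})^2+C\,\mathrm{Hel}^2(P,\hat P).$$

For any two joint laws $Q,\hat Q$ of a pair $(X,X')$, the triangle inequality gives

$$\mathbb E_Q\,\mathrm{Hel}^2(Q_{X'|X},\hat Q_{X'|X})=\mathrm{Hel}^2(Q,\,Q_X\hat Q_{X'|X})\le4\,\mathrm{Hel}^2(Q,\hat Q).$$

So the response and transition errors above each have mean at most $4e_t$. Backward induction on $h$ gives $\mathbb E\,\mathrm{Hel}^2(\mu_h,\hat\mu_h)\le Ce_t$. By (3) and Lemma 2.1, $\nu_h\ge B^{-H}\mu_h$. The same bound therefore holds, with a larger $C$, for the expectation $\mathbb E^\mu$ under the true QR.

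*Step 2: the loss outside trials.* Let $y$ be the prescribed recommendation, and let $D$ now be its deficit. Unroll (2), first with $q=\nu$ and then with $q=\mu$. The episode's contribution to $\eta\sigma\mathrm{WG}$ is at most

$$\gamma^{1-H}\,\mathbb ED_1\le\gamma^{1-H}\,\mathbb E^\mu\sum_h\mathrm{KL}(\mu_h\|y_h).$$

If $p\le Lq$ entrywise, then $\mathrm{KL}(p\|q)\le(2+\log L)\mathrm{Hel}^2(p,q)$ (Yang & Barron, 1998). Here we may take $L=BT$, and $\mathrm{Hel}^2(\hat\mu_h,y_h)\le2/T$. So the contribution is at most $C(e_t+1/T)\log T$.

A trial costs at most $C$. By (14), the expected total is at most $C(\beta T+\beta^{-1}\log N\log T)$, and it is at most $CT$ when $\beta=1$. The stated choice of $\beta$ finishes the proof. □

**Proof of Corollary 6.3.** Couple the ER and the QR until their first different action. The probability that they ever differ is at most $\sum_h\mathbb E^t\mathrm{TV}(\nu_h,\mu_h)$. Returns lie in $[0,H]$, which proves the first claim.

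For the second, consider the interaction in which the regulator computes recommendations by the same rule but the follower plays her QR. Call its law $\mathbb Q$, and call the actual law $\mathbb P$. Under $\mathbb Q$ the algorithm faces the game without recommendations. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E[\eta\mathrm{CG}(T)]\le\Phi$. For the failure event $F$, data processing gives $\mathbb P(F)\log(1/\delta)\le\Phi+\log2$. □

## C PROOFS OF THE LOWER BOUNDS

We use a standard coupling bound. Under a fixed rule, the total variation between the transcripts of two models is at most the expected sum, under the first model, of their one-episode total variations.

**Proof of Theorem 6.4.** Set $(k,\theta)=(\kappa,\sigma)$ in case 1. In cases 2 and 3 set $k=\min\{1,\kappa\Gamma\}$, with $\theta=1-k$ and $\theta=\sigma$ respectively. In every case $\alpha=k/(2k+\theta)$ and $2k+\theta\ge1$. Define

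$$d=\Big\lfloor\frac{\log N}{2\log T}\Big\rfloor,\quad T'=\frac Td,\quad m=(T')^{-1/(2k+\theta)},\quad n=\lceil(6C_0+2)T'm^k\rceil,\quad L=\lceil m^{-k}\rceil .$$

The constant $C_0$ is fixed in Step 2 and does not depend on $n$ or $L$. Since $T'\ge2\log T$, we may assume that $m\le1/2$ and $12C_0m^k\le1/4$. Note that $T'm^k=m^{-k-\theta}\ge1$.

*Step 1: the class.* The game consists of $d$ disjoint components, and each episode starts in a uniformly random one. A component contains:

- $n$ *gates*, indexed by $i$, which are states at step 1;
- $nL$ *chains*, indexed by $(i,j)$, each with one state at each step $1,\dots,H$;
- one *sink*, with one state at each step $2,\dots,H$.

Within a component, the episode starts at a uniform gate with probability $1/2$, and otherwise at the first state of a uniform chain. Chains and the sink advance regardless of the action. The actions are $\{0,1\}$, and the QR in the sink is uniform.

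In the *null version* of a component, both actions at every gate lead to the sink, and $\mu(1)=m$ at all gates and chain states. *Version $(i,j)$* makes three changes:

- at gate $i$, $\mu(1)=1/2$;
- action $1$ at gate $i$ leads to the second state of chain $(i,j)$;
- at steps $2,\dots,H$ of that chain, $\mu(0)=m^{1/\sigma}$.

For $H=1$ only the first change applies. A model chooses a version for each component. Since $nL=O(T')$, there are $(1+nL)^d\le T^{2d}\le N$ models for large $T$. All prescribed probabilities are at least $T^{-1/\sigma}\ge e^{-\eta}$, so (4) supplies the rewards.

*Step 2: evidence is costly.* Fix a component, a recommendation, and a pair $(i,j)$. Let $\delta$ be the larger of the ER probabilities of action $1$ at gate $i$ in the null version and in version $(i,j)$.

The normalized one-step loss is $\mathrm{KL}(\nu\|\mu)$ in cases 1 and 3, and $\mathrm{KL}(\nu\|\mu)+\rho\mathrm{KL}(\nu\|y)$ in case 2. Let $\ell$ be its value at gate $i$ in the null version. In cases 2 and 3, add to $\ell$ its null values at steps $2,\dots,H$ of chain $(i,j)$. We claim that

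$$\delta\le C_0\,(m^k+m^{-\theta}\ell).\tag{15}$$

Let $\nu_h$ and $y_h$ be the null ER probability and the recommended probability of action $1$ at these states, with $h=1$ denoting the gate. From $\mathrm{Hel}^2\le\mathrm{KL}$ we get $\nu_h\le2(m+\ell)$ at each state counted in $\ell$.

Taking $q=y$ in (2) shows that deficits in the sink are at most $H\log2$. Let $Z=e^{-\gamma D_2}\le1$, where $D_2$ is the deficit in version $(i,j)$ after action $1$ at the gate. The continuation after action $0$ is the same in both versions. By (3), the odds of action $1$ in version $(i,j)$ are at most $2^Hm^{-\sigma}Z$ times the null odds. Hence

$$\delta\le\nu_1+2^H(m^{-\sigma}\nu_1)Z\le Cm^{-\sigma}(m+\ell).\tag{16}$$

This argument allows memory, and proves (15) in case 1.

Now let the recommendation be Markov. Along a chain the continuation does not depend on the action, so (3) gives

$$Z\le\prod_{h=2}^H(y_h^\kappa+m)^{\gamma^{h-1}}.\tag{17}$$

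In the null version the continuation does not depend on the action at the gate either. So at each of the $H$ states,

$$m^{-\sigma}\nu_h=y_h^\kappa\exp\big(\sigma\mathrm{KL}(\nu\|\mu)+\kappa\mathrm{KL}(\nu\|y)\big),\tag{18}$$

with the divergences evaluated at that state in the null version.

In case 3, (16) suffices when $\ell>m$. When $\ell\le m$, we have $\nu_h\le4m$, and (18) gives $y_h^\kappa\le m^{-\sigma}\nu_h\le4m^\kappa$. Then (16) and (17) give $\delta\le4m+Cm^{\kappa\Gamma}\le Cm^k$.

In case 2, the claim is trivial when $\ell\ge1$. When $\ell<1$, the inequality $\mathrm{Hel}^2\le\mathrm{KL}$ gives $y_h\le2\nu_h+2\ell/\rho\le C(m+\ell)$, and (18) gives $m^{-\sigma}\nu_1\le e\,y_1^\kappa$. Then (16) and (17) give

$$\delta\le C(m+\ell)+C(m+\ell)^{\kappa\Gamma}\le C(m+\ell)^k\le Cm^{k-1}(m+\ell).$$

This proves (15).

*Step 3: the loss in one component.* Fix the versions of all other components. Let $R_0$ and $R_{ij}$ be the expected normalized loss incurred in this component under its null version and under version $(i,j)$. Write $\operatorname{avg}$ for the average over $(i,j)$, $\mathbb E_0$ for expectation under the null version, and $\delta_t,\ell_t$ for the quantities of Step 2 at $y^t$.

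Suppose that $R_0\le m^{-k}$. The initial distribution gives $R_0\ge(2d)^{-1}\sum_t\mathbb E_0\operatorname{avg}\ell_t$. By (15),

$$\sum_t\mathbb E_0\operatorname{avg}\delta_t\le C_0\big(Tm^k+2d\,m^{-k-\theta}\big)=3C_0Tm^k.\tag{19}$$

An episode under the two versions can be coupled to agree unless it starts in chain $(i,j)$, or starts at gate $i$ and one of the versions plays action $1$. Its total variation is therefore at most $(\delta_t+1/L)/(2dn)$. By (19), the average total variation between transcripts is at most

$$(3C_0+1)\,Tm^k/(2dn)\le1/4.$$

Let $F_{ij}\in[0,1]$ be the fraction of episodes with $\delta_t\le1/4$. It is a function of the transcript. Markov's inequality and (19) give $\operatorname{avg}\mathbb E_0F_{ij}\ge1-12C_0m^k\ge3/4$. Hence its mean under version $(i,j)$ is at least $1/2$ on average.

When $\delta_t\le1/4$, Pinsker's inequality shows that the loss at gate $i$ in version $(i,j)$ is at least $1/8$. That gate is visited with probability $1/(2dn)$. Therefore

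$$\operatorname{avg}R_{ij}\ge\frac{T}{32\,dn}\ge\frac{m^{-k}}{32(6C_0+3)} .$$

*Step 4: summing over components.* Draw the versions independently. Each is null with probability $1/2$ and otherwise uniform over the pairs $(i,j)$. By Step 3, whatever the other versions are, either $R_0$ or $\operatorname{avg}R_{ij}$ is at least a constant multiple of $m^{-k}=(T/d)^\alpha$. The expected total loss is thus at least $c\,T^\alpha d^{1-\alpha}$, and some model attains this value. Finally, $d\ge\log N/(4\log T)$. □

**Proof of Proposition 6.5.** Let the states form a binary tree with $n=2^H$ paths. Since $\gamma=1$ and transitions are deterministic, (3) telescopes to $\nu(z)\propto\mu(z)^\sigma y(z)^\kappa$ on paths.

In model $0$, the QR is uniform on paths. In model $i\in[n]$, it is the equal mixture of the uniform law and the point mass on path $i$. All conditional probabilities are at least $2^{-H-1}\ge e^{-\eta}$, so (4) applies.

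For any recommendation, the ER path law $\nu^{(i)}$ is obtained from $\nu^{(0)}$ by multiplying the weight of path $i$ by $(n+1)^\sigma$ and normalizing. Thus

$$\mathrm{TV}(\nu^{(0)},\nu^{(i)})\le\nu^{(i)}(i)\le(n+1)^\sigma\nu^{(0)}(i).$$

The right side averages to at most $2n^{-\kappa}$ over $i$. For $1\le T\le n^\kappa/32$, the transcripts of models $0$ and $i$ therefore have average total variation at most $1/16$.

In each episode, $\nu^{(i)}(i)>1/4$ for at most a fraction $8n^{-\kappa}\le1/4$ of the indices $i$. So for uniform $i$, the event $\nu^{(i)}(i)\le1/4$ has probability at least $1/2$ under model $i$. The QR of model $i$ gives path $i$ probability at least $1/2$. On that event, the chain rule and Pinsker's inequality show that the episode contributes at least $1/8$ to $\eta\mathrm{CG}$. Summing over episodes gives $T/16$. □
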